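# A Product Law for Knowledge Conflicts: Why Low Loss on Truthful Data Can Force Context-Parametric Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Instruction finetuning can first raise and then lower a language model's willingness to follow a context that contradicts its memory. The original theory of this *context-parametric inversion* covers two gradient steps of a one-layer transformer. We give a theory that refers to no architecture or optimizer. We assume a finite answer set, and that the subject and the passage are independent given the answer.

We prove that every model either combines its closed-book and reading predictions by Bayes' product rule, or can lower its log loss on truthful data with a constant expected number of self-queries. The deviation from the rule, weighted by how plausible the model finds the prompt, is at most 19 times the available loss reduction. This **product law** covers conflicts that have probability zero in training. It is informative when the loss reduction is small compared with the weight, a condition we do not derive from gradient descent.

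We also give a random family of noise-free tasks on which every learner with nearly optimal average error inverts: its context reliance goes from 1/2 to nearly 1 and then to nearly 0. Finally, we give a decoder that uses no counterfactual data. Any model that beats it on a given mixture of truthful and swapped prompts can be used to improve reading or recall.

## 1 Introduction

A language model can often answer a question in two ways, by reading the supplied passage or by recalling the fact. Goyal et al. (2025) tracked which source wins when the two disagree. During instruction finetuning (IFT), reliance on the context rises and then falls, while benchmark accuracy keeps improving. They traced the fall to examples that can be answered from either source, and each remedy they tried had a cost or a limited reach.

Their analysis reproduces the effect in a one-layer transformer with frozen values, over two steps at a suitable learning rate. This leaves open whether a different architecture or a better optimizer would remove it.

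Loss minimization seems unable to settle this question. If each source determines the answer and the data are truthful, a conflicting prompt has probability zero. One can change the model arbitrarily on all such prompts without changing its loss.

We show that the loss constrains these prompts nonetheless. A model sometimes misreads a truthful passage, and it then *perceives* a conflict with its memory. If it treated real conflicts differently from these apparent ones, it could recognize its own misreadings. It could then improve its reading by querying itself. So a model that cannot improve in this way must treat both kinds of conflict alike, and its behavior on the apparent ones is fixed by the loss.

Theorem 1 makes this quantitative, for finitely many answers and sources that are independent given the answer. Up to an error controlled by the gain from self-queries, which we call the *slack*,

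$$
f(a\mid \text{passage},\text{subject})\;\propto\;\pi(a)\,\ell_C(a\mid \text{passage})\,\ell_S(a\mid \text{subject}).
$$

Here $\pi$ is the answer frequency, and $\ell_C,\ell_S$ are the model's own reading and closed-book probabilities, divided by their averages. The error is measured with an explicit weight on each prompt. The constant is independent of the model, the task and the number of answers.

When the slack is small, context reliance therefore depends on how the model's doubt about its memory compares with its doubt about its reading. A model can become a better reader and still follow the context less. Theorem 3 gives conditions that force the rise and the fall. Theorem 4 needs no slack hypothesis: on an explicit family of tasks, nearly optimal average error alone forces both. Theorem 5 then bounds how much any mitigation can gain over a simple change of decoding rule.

## 2 Related Works

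**Knowledge Conflicts in LLMs:** Longpre et al. (2021) studied entity substitution and counterfactual augmentation, and Shi et al. (2023) proposed context-aware contrastive decoding. Wu et al. (2024) observed that closed-book confidence predicts resistance to the context. Pham Van and Tran (2026) treat conflict resolution as a decision problem that depends on the reliability of the context. Barua et al. (2026) test Bayesian cue combination in vision-language models, where a fitted linear rule describes behavior better than calibrated naive Bayes. Theorem 1 bounds departures from the product rule by the slack and the dependence between sources.

**Context versus Weights:** Beyond Goyal et al., this competition has been analyzed for a gated model (Chan et al., 2025) and for attention-only transformers (Musat et al., 2026). Uzunoglu et al. (2026) show that longer contexts can reduce the information that weights must store. Our results concern arbitrary predictors on prompts outside the training support.

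**Loss Minimization and Calibration:** It is known that the product rule is the best way to combine calibrated, conditionally independent predictors (see Kumar et al., 2022). We show when a single black-box model must follow that rule, without assuming calibration.

The closest work in method is by Błasiok et al. (2023; 2024), who derive calibration and multicalibration on the training distribution from the absence of cheap loss improvements. We also use the simulation viewpoint of Trevisan et al. (2009) and Dwork et al. (2021), and its log-loss form due to Vadhan and Zheng (2012). Marcussen et al. (2024) apply multicalibration to product distributions. Comparison with a midpoint predictor is a standard device, used recently by Eaton et al. (2026). Our additions are the tests built from the model's own outputs on mismatched prompts, and a variance-sensitive hybrid argument that makes the error linear in the slack. Our aim parallels that of Kalai and Vempala (2024), who derive hallucination from calibration.

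## 3 The Product Law

### 3.1 Setup

A truthful example is a triple $(C,S,A)\sim P$. The answer $A$ takes $K\ge2$ values, with probabilities $\pi(a)>0$. The subject $S$ is the entity asked about. The context $C$ is the passage and question with the subject masked.

**Assumption 1 (Entity Substitution).** $C$ and $S$ are independent given $A$.

This holds when passages are made by filling a random template with the answer and distractors, independently of the subject. Each of $C$ and $S$ may determine $A$ exactly. We use Assumption 1 throughout unless we say otherwise.

We use three formats, modeled on the categories of Goyal et al.

- **Context-critical points (C)** show only the context. The prediction is $f_C(a\mid c)$.
- **Subject-critical points (S)** show only the subject. The prediction is $f_S(a\mid s)$.
- **Non-context-critical points (C+S)** show both. The prediction is $f(a\mid c,s)$.

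A *model* is any triple of strictly positive predictors with finite expected log losses $L_C,L_S,L_{C+S}$ under $P$. We write $L$ for their sum.

### 3.2 Knowledge Conflicts

Under the *swap distribution* $Q$, the pairs $(S,A)$ and $(C,B)$ come from two independent truthful examples. Memory supports $A$ and the context supports $B$. Put $\kappa=Q(A\ne B)$, and define context reliance by

$$
\operatorname{Rel}(f)=\mathbb E_Q[f(B\mid C,S)\mid A\neq B].
$$

Let $\rho_C(a)=\mathbb E f_C(a\mid C)$ and $\ell_C(a\mid c)=f_C(a\mid c)/\rho_C(a)$. Define $\rho_S$ and $\ell_S$ in the same way. The *product rule* is

$$
h(a\mid c,s)=\frac{\pi(a)\ell_C(a\mid c)\ell_S(a\mid s)}{Z(c,s)},\qquad
Z(c,s)=\sum_a\pi(a)\ell_C(a\mid c)\ell_S(a\mid s).
$$

The weight $Z$ is the model's estimate of how likely the prompt is under truthful pairing, relative to random pairing. It is positive even on impossible prompts. We measure deviation from the rule by

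$$
D=\mathbb E_Q\big[Z(C,S)\,d\big(f(\cdot\mid C,S),h(\cdot\mid C,S)\big)\big],\qquad
d(p,q)=\frac12\sum_a\frac{(p_a-q_a)^2}{p_a+q_a}.
$$

By Cauchy–Schwarz, $d$ is at least the squared total variation distance.

### 3.3 Key Result

A *test* is a function $t(a,c,s)\in[-1,1]$.

**Definition 1 (Cross-Check).** Choose a reference subject $s_a$ for each answer $a$, a number $\lambda\in[-1,1]$, and $\tau\in\{t,t^2\}$. The cross-checked reader is

$$
f'_C(a\mid c)\;\propto\;\pi(a)\,\ell_C(a\mid c)\,e^{\lambda\tau(a,c,s_a)}.
$$

Let $\Delta_C(t)$ be the supremum of $L_C(f_C)-L_C(f'_C)$ over these choices. Define $\Delta_S(t)$ symmetrically, with reference contexts.

Informally, the model checks a candidate answer by pairing the passage with a subject known to have that answer, and observing its own response. Lemma 1 shows that both quantities are nonnegative.

The main theorem uses one test and one further correction:

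$$
u(a,c,s)=\frac{f(a\mid c,s)-h(a\mid c,s)}{f(a\mid c,s)+h(a\mid c,s)},\qquad
\Delta_0=\Big[L_{C+S}(f)-L_{C+S}\Big(\frac{f+h}2\Big)\Big]_+ .
$$

The **slack** is $\Delta=\Delta_0+\Delta_C(u)+\Delta_S(u)$. All three terms are loss reductions on truthful data.

**Theorem 1 (Product Law).** *Under Assumption 1, every model satisfies*

$$
\sqrt D\le\sqrt{\Delta_0}+3\sqrt{\Delta_C(u)}+3\sqrt{\Delta_S(u)},
\qquad\text{and hence}\qquad D\le19\Delta .
$$

*Without Assumption 1, the first inequality holds after adding $3\sqrt{I(C;S\mid A)}$ on the right, where $I$ is conditional mutual information in nats.*

**Corollary 1.** *Under Assumption 1, for every $z>0$,*

$$
|\operatorname{Rel}(f)-\operatorname{Rel}(h)|\le Q(Z<z\mid A\ne B)+\sqrt{\frac{19\Delta}{\kappa z}}.
$$

The proofs are in Appendix A.2.

For example, let $\pi,\rho_C,\rho_S$ be uniform. Suppose the reader spreads mass $\delta_C$ uniformly and puts the rest on one answer, and that memory does the same with mass $\delta_S$. When they prefer different answers, $Z=\delta_C+\delta_S-\delta_C\delta_S$. The product rule then gives the reader's answer probability

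$$
\frac{\delta_S(1-\delta_C)+\delta_S\delta_C/K}{\delta_C+\delta_S-\delta_C\delta_S}
\;\approx\;\frac{\delta_S}{\delta_S+\delta_C}
\qquad\text{for small }\delta_S,\delta_C. \tag{1}
$$

So a reader that is 99% sure is followed only about 9% of the time against a memory that is 99.9% sure. Corollary 1 transfers this prediction to $f$ when $\Delta\ll\delta_C+\delta_S$.

### 3.4 Many Sources

Let finite-valued facts $A_1,\dots,A_J$ and a target $B$ have any joint law $\Pi$, with positive marginals $\pi_j$ for the facts. Given these variables, let the sources $V_1,\dots,V_J$ be independent, with the law of $V_j$ depending only on $A_j$. The model predicts $f_j(a_j\mid v_j)$ and $f(b\mid v)$. Define $\rho_j$ and $\ell_j$ as before, and put

$$
h(b\mid v)=\frac1{Z(v)}\sum_{a_1,\dots,a_J}\Pi(a_1,\dots,a_J,b)\prod_j\ell_j(a_j\mid v_j),
$$

where $Z$ normalizes. Define $u(b,v)$ and $\Delta_0$ as before, and let $D=\mathbb E[Z\,d(f,h)]$ under independently drawn sources.

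A test is now a function $t(b,v)\in[-1,1]$. To cross-check source $j$, choose for each value $a$ a reference $(b^a,v^a_{-j})$ with $\Pi(A_j=a,B=b^a)>0$, and set

$$
f_j'(a\mid v_j)\propto\pi_j(a)\,\ell_j(a\mid v_j)\,e^{\lambda\tau(b^a,v_j,v^a_{-j})}.
$$

Let $\Delta_j(t)$ be the supremum of the resulting reductions in the log loss of $f_j$.

**Theorem 2 (Many Sources).** *In this setting,* $\sqrt D\le\sqrt{\Delta_0}+3\sum_{j}\sqrt{\Delta_j(u)}$.

Theorem 1 is the case $J=2$ and $A_1=A_2=B$. For retrieval with several documents, the rule multiplies one factor per document and one for memory. If two equally convincing documents disagree, it favors the one that memory supports.

## 4 When does the product law apply?

Theorem 1 holds for every model, but it is informative only when the slack is small. The three propositions below examine this condition. They are proved in Appendix A.3.

### 4.1 How hard is it to remove the slack?

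**Proposition 1 (Violations Are Cheap to Exploit).**

*(a) Each correction in the definition of $\Delta$ can be sampled with fewer than 16 forward passes in expectation. Hence $D\le19(L-L^*_{16})$, where $L^*_{16}$ is the infimal loss among samplers with that budget and with stored references and answer frequencies.*

*(b) Suppose $\pi,\rho_C,\rho_S$ are known and unlabeled subjects can be sampled. One procedure, given query access to the model and $2N$ labeled truthful examples, returns on every task a model with expected loss at most*

$$
L-\frac D{19}+O\Big(\frac{K+\log N}{N}\Big).
$$

Part (a) applies to models that are nearly optimal for their cost, at scales where a constant factor in compute changes the best loss little. Part (b) applies when labeled data are the scarce resource. A learner that violates the law by much more than $(K+\log N)/N$ is beaten by generic post-processing with $2N$ further examples.

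### 4.2 Can the weight or the rate be improved?

Call $f_C$ *calibrated* if the law of $A$ given the vector $f_C(\cdot\mid C)$ equals that vector. Use the same definition for $f_S$.

**Proposition 2 (Tightness).** *Suppose $f_C$ and $f_S$ are calibrated, $f$ depends on the prompt only through their outputs, and $f\ge h/2$. Then $\Delta_C(u)=\Delta_S(u)=0$ and $D\le\Delta\le3D$.*

On this class, the slack equals the weighted deviation up to a factor of 3. The class is nonempty even for noise-free tasks. For instance, a reader that overlooks a rare negation can still report its error rate correctly.

### 4.3 Does the data need single-source examples?

Suitable single-source predictors can always be extracted from $f$ itself.

**Proposition 3 (Extraction).** *For every joint predictor $f$ and integer $k\ge1$, there are predictors $f_C,f_S$, each computed from stored constants and at most $kK$ calls to $f$, for which*

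$$
D\le19\Big(\Delta_0+\frac{2\log K}{k}\Big).
$$

Here $h$, $D$ and $\Delta_0$ are defined from the extracted predictors.

## 5 Theoretical analysis of the rise and fall

### 5.1 A Criterion for Any Training Run

Let $w(a,c,s)=1-f(a\mid c,s)$, and let $\operatorname{Err}=\mathbb E_P\,w$ be the error on non-context-critical points. On a conflict, call $\ell_S(B\mid S)$ the *memory doubt*. It measures how plausible the context's answer looks closed-book. Similarly, call $\ell_C(A\mid C)$ the *reading doubt*.

**Theorem 3 (Forced Rise and Forced Fall).** *Under Assumption 1, for every model and every $\delta>0$,*

$$
1-\operatorname{Rel}(f)\le Q\big(\ell_S(B\mid S)<\delta\mid A\ne B\big)+\frac{\big(\sqrt{\operatorname{Err}}+3\sqrt{\Delta_S(w)}\big)^2}{\kappa\delta},
$$

$$
\operatorname{Rel}(f)\le Q\big(\ell_C(A\mid C)<\delta\mid A\ne B\big)+\frac{\big(\sqrt{\operatorname{Err}}+3\sqrt{\Delta_C(w)}\big)^2}{\kappa\delta}.
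$$

The proof is in Appendix A.4. Applied to the checkpoints of a run, the theorem identifies two phases.

- **First Phase.** If $\operatorname{Err}$ and $\Delta_S(w)$ fall far below the memory doubt on most conflicts, reliance must be near 1.
- **Second Phase.** If $\operatorname{Err}$ and $\Delta_C(w)$ later fall far below the reading doubt on most conflicts, reliance must be near 0.

In the second phase, high accuracy on truthful data is exactly what forces reliance down.

### 5.2 Inversion for Every Near-Optimal Learner

We now give tasks on which both phases follow from accuracy alone. Reading is quick to learn roughly but has a long tail of exceptions. Recall takes longer to elicit but then works perfectly.

**Data Structure.** Answers are uniform bits. Fix $\alpha\in(0,1)$, $p\in(0,1/2]$ and a number $m$ of knowledge domains. A random task consists of the following independent bits:

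- uniform bits $\theta_1,\dots,\theta_m$ and $\xi_\varnothing$;
- for each nonempty finite binary string $\omega$, a bit $\xi_\omega$ that equals 1 with probability $\frac14(2^\alpha-1)2^{-\alpha|\omega|}$.

Each example has a uniformly random infinite binary string $W$, its phrasing, and a uniform domain $G\in[m]$. Let $\xi(W)$ be the XOR of $\xi_\omega$ over all prefixes of $W$. Almost surely, only finitely many terms are nonzero. Set

$$
C=(W,\;A\oplus\xi(W)),\qquad S=(G,\;A\oplus\theta_G).
$$

Thus rare phrasings reverse the meaning of a passage. The subject carries the answer in a domain-specific code, which stands for pretrained knowledge that finetuning must learn to access.

Every example shows its context, and its subject is hidden independently with probability $p$. Given the task, either source determines the answer, so the data contain no noise and no conflicts.

A *learner* is any randomized map from $n$ labeled examples to a predictor. Let $E_n$ be its error on a fresh example from this mixture, and $\operatorname{Rel}_n$ its context reliance. Both are averaged over the task and the sample. Let $E_n^*$ be the infimum of $E_n$ over learners, and put $q_n=(1-\frac{1-p}{m})^n$.

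**Theorem 4 (Near-Optimal Learners Invert).** *On this family, every learner has $\operatorname{Rel}_0=1/2$. For $n\ge1$:*

*(a) If $E_n\le(1+\gamma)E_n^*$ with $\gamma\ge0$, then*

$$
q_n-2(1+\gamma)n^{-\alpha}\;\le\;\operatorname{Rel}_n\;\le\;q_n+8\sqrt{\gamma(p+q_n)}.
$$

*(b) $E_n^*\le(p+q_n)n^{-\alpha}$, while every learner has $E_n\ge\frac1{64}(\operatorname{Rel}_n-q_n)_+^2\,n^{-\alpha}$.*

The proof is in Appendix A.5. Suppose $m$ is large and $\gamma p$ is small. Then reliance rises from $1/2$ to nearly 1 for $1\ll n\ll m$, and falls to nearly 0 for $n\gg m$. Meanwhile the error on context-critical points, which is at most $E_n/p$, tends to zero. The learner approaches perfect reading while it stops following what it reads.

By part (b), keeping reliance above $1/2$ for large $n$ multiplies the error by $\Omega(1/p)$. The relative cost of faithfulness therefore grows as the model knows more of the subjects. The mechanism is akin to the risk–coverage trade-off in selective classification (El-Yaniv and Wiener, 2010).

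## 6 Mitigation strategies and their limits

Let $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$, with the context's answer as the target. Write $\operatorname{Err}_\varepsilon$ for error under this mixture. Varying $\varepsilon\in[0,1]$ trades benchmark accuracy against accuracy on swapped prompts. The mixture is an instance of §3.4 with unchanged single-source distributions, and its product rule is

$$
h_\varepsilon(b\mid c,s)\propto\pi(b)\,\ell_C(b\mid c)\Big[(1-\varepsilon)\ell_S(b\mid s)+\varepsilon\sum_a\pi(a)\ell_S(a\mid s)\Big]. \tag{2}
$$

**How Much Counterfactual Data Is Needed?** By Theorem 2, a model with small slack on $P_\varepsilon$ is close to $h_\varepsilon$. In example (1), augmentation replaces $\delta_S$ by $\delta_S+\varepsilon(1-\delta_S)$. On very well-known facts, the predicted reliance is then about $\varepsilon/(\varepsilon+\delta_C)$. The counterfactual fraction must therefore exceed the reading doubt. This agrees qualitatively with Goyal et al., who saw a clear gain with 10% augmentation and little with 1%, although on different datasets.

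**Can Decoding Replace Counterfactual Data?** Rule (2) needs two forward passes and no counterfactual labels. Let $\hat h_\varepsilon$ output its most likely answer. For any predictor $g$, put

$$
\eta(g)=\sqrt{\Delta_C(1-g)}+\sqrt{\Delta_S(1-g)},
$$

using the cross-checks of §3.4 for $P_\varepsilon$. This measures how much our model's *truthful* reading and closed-book losses can be lowered by a constant expected number of queries to $g$.

**Theorem 5 (Near-Optimal Mitigation).** *Under Assumption 1, for every $\varepsilon\in[0,1]$ and every predictor $g$, however trained,*

$$
\sqrt{\operatorname{Err}_\varepsilon(\hat h_\varepsilon)}\le\sqrt{\operatorname{Err}_\varepsilon(g)}+\eta(\hat h_\varepsilon)+3\eta(g).
$$

The proof is in Appendix A.6. The competitor may use augmentation, data filtering, query-key finetuning or another architecture. If it beats the decoder, then querying it or the decoder yields a better reader or a better closed-book predictor.

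## 7 Conclusion

For conditionally independent sources, a model with small slack must resolve conflicts by multiplying its own single-source beliefs. There are also noise-free tasks on which nearly optimal learning forces inversion, whatever the architecture or optimizer.

The results have three main limits. We do not prove that gradient descent makes the slack small relative to the model's doubt, and we have not measured it in deployed models. The law says little about prompts on which both doubts are far below the slack. The cost bounds concern answers scored in one forward pass, such as single tokens. Since the corrections are explicit, the first limit can be examined experimentally.

## A Appendix

### A.1 Definitions and Two Lemmas

We work in the setting of §3.4. Let $P_j$ be the marginal law of $V_j$. Since $\mathbb E\,\ell_j(a\mid V_j)=1$, the measure $\ell_j(a\mid v)P_j(dv)$ is a probability measure for each $a$. Call source $j$ *simulated* if it is drawn from this measure given $A_j=a$, and *real* if it has its true conditional law.

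A *hybrid* draws $(A_1,\dots,A_J,B)\sim\Pi$ and then draws the sources independently, with a fixed subset of them simulated. Let $P$ be the hybrid with every source real, and $\tilde P$ the one with every source simulated. By Bayes' rule,

$$
\text{under }\tilde P,\ V\text{ has density }Z\text{ with respect to }\textstyle\bigotimes_jP_j,\text{ and }B\mid V\sim h(\cdot\mid V). \tag{3}
$$

For probability measures $\mu,\nu$ and a test $t$, write $\|t\|_\nu=(\mathbb E_\nu t^2)^{1/2}$ and

$$
\Phi_{\mu,\nu}(\tau,\lambda)=\lambda\,\mathbb E_\mu\tau-\mathbb E_\nu[e^{\lambda\tau}-1],\qquad
\Gamma_t(\mu,\nu)=\max_{\tau\in\{t,t^2\},\,|\lambda|\le1}\Phi_{\mu,\nu}(\tau,\lambda).
$$

Taking $\lambda=0$ shows that $\Gamma_t\ge0$.

**Lemma 1.** *Let the hybrids $\mu,\nu$ differ only in source $j$, which is real in $\mu$ and simulated in $\nu$. For each $a$, draw the reference from the law of $(B,V_{-j})$ under $\mu$ given $A_j=a$. Then the cross-check with parameters $(\tau,\lambda)$ lowers the loss of $f_j$ by at least $\Phi_{\mu,\nu}(\tau,\lambda)$ in expectation. In particular, $\Gamma_t(\mu,\nu)\le\Delta_j(t)$.*

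*Proof.* Fix the references. Write $\tau_a(v)=\tau(b^a,v,v^a_{-j})$ and

$$
N(v)=\sum_a\pi_j(a)\ell_j(a\mid v)e^{\lambda\tau_a(v)}.
$$

The loss reduction equals

$$
\mathbb E\log\frac{f'_j(A_j\mid V_j)}{f_j(A_j\mid V_j)}
=\operatorname{KL}(\pi_j\|\rho_j)+\lambda\,\mathbb E\,\tau_{A_j}(V_j)-\mathbb E\log N(V_j).
$$

Since $\operatorname{KL}\ge0$ and $\log x\le x-1$, this is at least

$$
\sum_a\pi_j(a)\Big(\lambda\,\mathbb E[\tau_a(V_j)\mid A_j=a]-\int\big(e^{\lambda\tau_a(v)}-1\big)\ell_j(a\mid v)P_j(dv)\Big). \tag{4}
$$

Given $A_j$, the pair $(B,V_{-j})$ is independent of $V_j$ and has the same law under $\mu$ and $\nu$. Averaging (4) over the references therefore gives $\Phi_{\mu,\nu}(\tau,\lambda)$. ∎

**Lemma 2.** *Let $\mu_0,\dots,\mu_k$ be probability measures, let $|t|\le1$, and let $\eta\ge\sum_{j=1}^k\sqrt{\Gamma_t(\mu_{j-1},\mu_j)}$. Then*

$$
|\mathbb E_{\mu_0}t-\mathbb E_{\mu_k}t|\le\sqrt3\,\eta\,\|t\|_{\mu_k}+\eta^2. \tag{5}
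$$

*If also $t\ge0$, then*

$$
\sqrt{\mathbb E_{\mu_0}t}\le\sqrt{\mathbb E_{\mu_k}t}+\eta,\qquad
\sqrt{\mathbb E_{\mu_k}t}\le\sqrt{\mathbb E_{\mu_0}t}+3\eta. \tag{6}
$$

*Proof.* First consider one step $(\mu,\nu)$, and put $g=\sqrt{\Gamma_t(\mu,\nu)}$. For $\tau\in\{t,t^2\}$, let $x=|\mathbb E_\mu\tau-\mathbb E_\nu\tau|$ and $\sigma=\|\tau\|_\nu$. We have $e^y\le1+y+\frac34y^2$ for $|y|\le1$. Using both signs of $\lambda$ gives

$$
\lambda x\le g^2+\tfrac34\lambda^2\sigma^2\qquad(0\le\lambda\le1).
$$

If $g=0$, let $\lambda\downarrow0$. If $0<g\le\sqrt3\sigma/2$, take $\lambda=2g/(\sqrt3\sigma)$. Otherwise take $\lambda=1$. In each case,

$$
x\le\sqrt3\,g\,\|\tau\|_\nu+g^2. \tag{7}
$$

Apply (7) to $\tau=t^2$. Since $\|t^2\|_\nu\le\|t\|_\nu$, it gives $\|t\|_\mu\le\|t\|_\nu+g$.

Now let $g_j$ be the value of $g$ at step $j$. Iterating gives $\|t\|_{\mu_j}\le\|t\|_{\mu_k}+\sum_{i>j}g_i$. Summing (7) with $\tau=t$, we obtain

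$$
|\mathbb E_{\mu_0}t-\mathbb E_{\mu_k}t|\le\sqrt3\,\|t\|_{\mu_k}\sum_jg_j+\sqrt3\sum_{j<i}g_jg_i+\sum_jg_j^2 .
$$

This implies (5).

For $t\ge0$, put $y_j=\sqrt{\mathbb E_{\mu_j}t}$, so that $\|t\|_{\mu_k}\le y_k$. Then (5) gives $y_0^2\le(y_k+\eta)^2$. It also gives $y_k^2-\sqrt3\eta y_k-\eta^2\le y_0^2$, and hence

$$
y_k\le\tfrac{\sqrt3}2\eta+\sqrt{y_0^2+\tfrac74\eta^2}\le y_0+3\eta. \qquad∎
$$

### A.2 Proof of Theorems 1 and 2 and Corollary 1

Since $1+u=2f/(f+h)$,

$$
\Delta_0\ge-\mathbb E_P\log(1+u)\ge-\mathbb E_Pu .
$$

Fix $v$ and write $h=\frac12(f+h)-\frac12(f-h)$. Because $f$ and $h$ both sum to one,

$$
\sum_bh\,u=-d(f,h),\qquad \sum_bh\,u^2\le\sum_b(f+h)u^2=2d(f,h).
$$

By (3), it follows that $\mathbb E_{\tilde P}u=-D$ and $\|u\|_{\tilde P}\le\sqrt{2D}$.

Pass from $P$ to $\tilde P$ by simulating one source at a time. Lemmas 1 and 2, with $\eta=\sum_j\sqrt{\Delta_j(u)}$, give

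$$
D\le\Delta_0+\sqrt6\,\eta\sqrt D+\eta^2.
$$

Solving this quadratic inequality,

$$
\sqrt D\le\sqrt{\tfrac32}\,\eta+\sqrt{\Delta_0+\tfrac52\eta^2}\le\sqrt{\Delta_0}+3\eta .
$$

This proves Theorem 2 and the first inequality of Theorem 1. Cauchy–Schwarz then gives $D\le(1+9+9)\Delta$.

Now let the true law $P'$ be arbitrary. Let $P$ be the conditionally independent law with the same $(C,A)$ and $(S,A)$ marginals, so that $\operatorname{KL}(P'\|P)=I(C;S\mid A)$. The Donsker–Varadhan inequality states that $\mathbb E_{P'}\varphi\le\operatorname{KL}(P'\|P)+\log\mathbb E_Pe^\varphi$ for bounded $\varphi$. With $\log x\le x-1$, it gives $\Gamma_u(P',P)\le I(C;S\mid A)$. Prepend the step $(P',P)$ to the chain and repeat the argument, with $\Delta_0$ measured under $P'$.

For Corollary 1, bound $|f(B\mid C,S)-h(B\mid C,S)|$ by 1 on $\{Z<z\}$, and by $\sqrt{Z\,d(f,h)/z}$ elsewhere. Then apply Jensen's inequality and $\mathbb E_Q[Z\,d(f,h)\mid A\ne B]\le D/\kappa$. ∎

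### A.3 Proof of Propositions 1, 2 and 3

**Proposition 1(a).** One pass computes the distribution proportional to $\pi(a)\ell_C(a\mid c)$. Draw $a$ from it, accept with probability $e^{\lambda\tau(a,c,s_a)-1}\in[e^{-2},1]$, and repeat until acceptance. The output has law $f'_C$. Each trial needs two passes, for $f(\cdot\mid c,s_a)$ and $f_S(\cdot\mid s_a)$. The expected total is at most $1+2e^2<16$.

The subject case is symmetric, and $(f+h)/2$ needs three passes. The corrections act on different formats, so their gains add. Hence $\Delta\le L-L^*_{16}$.

**Proposition 1(b).** Let $\mu$ be the hybrid with only the subject simulated. Put $\Gamma_S=\Gamma_u(P,\mu)$ and $\Gamma_C=\Gamma_u(\mu,\tilde P)$. The argument of Appendix A.2 gives $D\le19(\Delta_0+\Gamma_S+\Gamma_C)$.

We first draw the references required by Lemma 1. For the reader, draw unlabeled subjects $s$ and accept with probability $f_S(a\mid s)$. The first accepted subject has the simulated law given $a$.

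For the closed-book predictor, use the first context with answer $a$ among the first $N$ labeled examples. If there is none, set the exponent for $a$ to zero. Each bracket in (4) is at most 2, so missing answers lower the expected bound by at most

$$
2\sum_a\pi(a)(1-\pi(a))^N\le K/N .
$$

Next, restrict $\lambda$ to multiples of $1/N$. Since $\Phi$ is 4-Lipschitz in $\lambda$, this costs at most $2/N$. Each single-source format now has $4N+2$ candidates. The joint format has two, namely $f$ and $(f+h)/2$.

Finally, combine the candidates in each format with the progressive mixture rule (see Yang and Barron, 1999), using the other $N$ examples. With $M$ candidates, the Bayesian mixture under a uniform prior has cumulative log loss at most $\log M$ above that of each candidate. By convexity, the average of its $N$ successive predictors has expected loss at most $(\log M)/N$ above the best candidate.

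The total expected gain is thus at least $\Delta_0+\Gamma_S+\Gamma_C-O((K+\log N)/N)$. ∎

**Proposition 2.** A cross-checked reader depends on $c$ only through $f_C(\cdot\mid c)$. By calibration, $f_C$ minimizes the log loss among such predictors. So $\Delta_C(u)=0$, and likewise $\Delta_S(u)=0$. Theorem 1 then gives $D\le\Delta_0=\Delta$.

Calibration also implies $\rho_C=\rho_S=\pi$. By Bayes' rule, each prediction vector has the same conditional law given $A$ whether its source is real or simulated. We may therefore evaluate the gain defining $\Delta_0$ under $\tilde P$. For each prompt,

$$
\sum_ah\log\frac{f+h}{2f}\le\sum_a\frac{h(h-f)}{2f}=\frac12\sum_a\frac{(h-f)^2}{f}\le3\,d(f,h),
$$

where the last step uses $f+h\le3f$. By (3), $\Delta_0\le3D$. ∎

**Proposition 3.** We use the standard boosting argument. Start from $f_C=f_S=\pi$, for which $L_C+L_S\le2\log K$. While $\Delta_C(u)+\Delta_S(u)>(2\log K)/k$, apply two cross-checks whose total gain exceeds that threshold, and recompute $h$ and $u$. Losses are nonnegative, so there are fewer than $k$ rounds.

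Each round adds $K$ calls to $f$ to the evaluation of either predictor, since the single-source predictions on references are constants. Apply Theorem 1 at termination. ∎

### A.4 Proof of Theorem 3

Let $\nu$ be the hybrid with only the context simulated. Then

$$
\mathbb E_\nu w=\mathbb E_Q\big[\ell_C(A\mid C)\,(1-f(A\mid C,S))\big].
$$

By Lemma 1 and (6), this is at most $(\sqrt{\operatorname{Err}}+3\sqrt{\Delta_C(w)})^2$. On $\{A\ne B\}$,

$$
f(B\mid C,S)\le1-f(A\mid C,S)\le\mathbf 1\{\ell_C(A\mid C)<\delta\}+\frac{\ell_C(A\mid C)}{\delta}\big(1-f(A\mid C,S)\big).
$$

Taking conditional expectations proves the second inequality.

Simulating only the subject gives, in the same way,

$$
\mathbb E_Q\big[\ell_S(B\mid S)(1-f(B\mid C,S))\big]\le\big(\sqrt{\operatorname{Err}}+3\sqrt{\Delta_S(w)}\big)^2 .
$$

Splitting on $\{\ell_S(B\mid S)<\delta\}$ proves the first inequality. ∎

### A.5 Proof of Theorem 4

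With no data, the uniform bits $\xi_\varnothing$ and $\theta_G$ make the prompt independent of $B$. Hence $\operatorname{Rel}_0=1/2$. From now on, let $n\ge1$.

**Preliminaries.** Let $M$ be the length of the longest prefix that the test phrasing $W$ shares with a training phrasing, and put $U=2^{-M}$. A union bound gives $\Pr(M\ge k)\le n2^{-k}$, so

$$
\Pr(U\le x)\le nx\qquad(x>0). \tag{8}
$$

For each of the $n+1$ phrasings, take its shortest prefix shared with no other. These prefixes define disjoint cylinders, whose measures sum to at most 1. The test cylinder has measure $U/2$. By exchangeability, $\mathbb EU\le2/(n+1)$.

Along any infinite string, the probabilities $\Pr(\xi_\omega=1)$ over prefixes longer than $k$ sum to $2^{-\alpha k}/4$.

Call a domain *seen* if it occurs in a training example whose subject is visible. Such an example reveals its bit $\theta_G$. The test domain is unseen with probability $q_n$, independently of all phrasings and of $\xi$.

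**The optimal error.** Each training example reveals $\xi(W_i)$. Estimate $\xi(W)$ from a training phrasing that shares $M$ bits with $W$. By a union bound over the two remaining branches and Jensen's inequality, the error is at most $\frac12\mathbb EU^\alpha\le n^{-\alpha}$.

Consider the learner that decodes the subject when it is visible and its domain is seen, and otherwise uses this estimate. It shows that

$$
E_n^*\le\big(p+(1-p)q_n\big)n^{-\alpha}. \tag{9}
$$

Now fix any learner. On a truthful test example with visible subject, let $e_1$ be the probability that the domain is seen and the learner errs. Let $e_0$ be the probability that the domain is unseen and the learner errs.

**Unseen domains.** Here the subject's bit is uniform and independent of the data, the context and the label. The prompt and the context's answer therefore have the same joint law in a conflict as in a truthful example. Hence

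$$
\operatorname{Rel}_n=q_n-e_0+R, \tag{10}
$$

where $R$ is the probability, in a conflict, that the domain is seen and the learner follows the context.

**Seen domains.** Let $f$ be the learned predictor, and define

$$
\psi=\mathbf 1\{G\text{ is seen}\}\max_{z\in\{0,1\}}f\big(1-A\mid(W,z),S\big),\qquad r=\mathbb E\psi .
$$

Then $R\le r$. Condition on the training data, the learner's randomness, $\theta$, $G$, $A$ and $W$. This fixes $\psi$ and $U$.

The bits $\xi_\omega$ on prefixes of $W$ longer than $M$ have not influenced the data. They keep their prior law and are independent of the other bits. Their probabilities $\beta_j$ of being 1 sum to $T=U^\alpha/4\le1/4$. Their XOR equals 1 with probability

$$
\frac12\Big(1-\prod_j(1-2\beta_j)\Big)\ge\frac{1-e^{-2T}}2\ge T-T^2\ge\frac{U^\alpha}8 ,
$$

and it equals 0 with probability at least $1/2$. So in a truthful example, each value of the context's bit has conditional probability at least $U^\alpha/8$. It follows that $e_1\ge\frac18\mathbb E[\psi U^\alpha]$.

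If $r>0$, apply (8) with $x=r/(2n)$ to get $\mathbb E[\psi\,\mathbf 1\{U>x\}]\ge r/2$. Therefore

$$
e_1\ge\frac18\Big(\frac r2\Big)^{1+\alpha}n^{-\alpha}\ge\frac{R^2}{32}\,n^{-\alpha}. \tag{11}
$$

This bound is trivial when $r=0$.

**Completing the proof.** We have $E_n\ge(1-p)e_1\ge e_1/2$, and (10) gives $R\ge(\operatorname{Rel}_n-q_n)_+$. With (9) and (11), this proves (b).

For (a), modify the learner to decode every visible subject from a seen domain. This lowers its error by $(1-p)e_1$, and the new error is at least $E_n^*$. Hence

$$
e_1\le2\gamma E_n^*\le2\gamma(p+q_n)n^{-\alpha}.
$$

By (11), $R\le8\sqrt{\gamma(p+q_n)}$. Also, (9) gives $e_0\le2E_n\le2(1+\gamma)n^{-\alpha}$. Substituting both bounds into (10) proves (a). ∎

### A.6 Proof of Theorem 5

We follow the loss-indistinguishability argument of Gopalan et al. (2023). Take two facts $A_S,A_C$ and the target $B=A_C$. With probability $1-\varepsilon$ the facts are equal with law $\pi$, and otherwise they are independent with law $\pi$.

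The all-real hybrid is $P_\varepsilon$, and its single-source losses are the truthful losses $L_S$ and $L_C$. By (3), the posterior of $B$ in the all-simulated hybrid is $h_\varepsilon$. So $\hat h_\varepsilon$ minimizes the error $\widetilde{\operatorname{Err}}$ in that hybrid.

Apply Lemma 1 and (6) to the tests $1-\hat h_\varepsilon$ and $1-g$:

$$
\begin{aligned}
\sqrt{\operatorname{Err}_\varepsilon(\hat h_\varepsilon)}
&\le\sqrt{\widetilde{\operatorname{Err}}(\hat h_\varepsilon)}+\eta(\hat h_\varepsilon)\\
&\le\sqrt{\widetilde{\operatorname{Err}}(g)}+\eta(\hat h_\varepsilon)\\
&\le\sqrt{\operatorname{Err}_\varepsilon(g)}+3\eta(g)+\eta(\hat h_\varepsilon). \qquad∎
\end{aligned}
$$
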